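\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title[Zero-sum games with risk-sensitive average cost]{Zero-sum continuous-time Markov games with risk-sensitive average cost: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit a theorem of Ghosh, Golui, Pal and Pradhan on zero-sum risk-sensitive average games for continuous-time Markov chains with countably many states and unbounded rates. Under their Lyapunov, irreducibility and continuity assumptions, we give a short proof that the Hamilton-Jacobi-Isaacs (HJI) equation has a principal eigenpair, that the eigenvalue is the value of the game, and that every stationary saddle point is a mini-max selector. Their remaining assertion, that every mini-max selector is a saddle point, is false as stated: we give an example with unbounded cost and no stationary saddle point. We prove that assertion under a necessary and sufficient condition, which holds in their bounded-cost case and whenever the cost is eventually at most a fixed fraction, less than one, of the Lyapunov rate. With no extra condition, a saddle point exists if the maximizer may use a time-dependent Markov strategy.
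\end{abstract}

\maketitle

\section{Introduction}

Stochastic games, which go back to Shapley \cite{Sh}, describe a Markov system steered by several decision makers. Under the risk-sensitive average criterion, studied for one controller in \cite{HM}, a pair of strategies is judged by the growth rate of the expected exponential of the accumulated cost. Zero-sum games with this criterion are treated in discrete time in \cite{BG}, \cite{BR}, \cite{GGPP2}, for continuous-time chains with bounded rates in \cite{GKP}, and for diffusions in \cite{BS}. For countable chains with unbounded transition and cost rates, the minimization problem is solved in \cite{BP}, and the game is the subject of the paper \cite{GGPP} by Ghosh, Golui, Pal and Pradhan. We refer throughout to its arXiv version.

The main result of \cite{GGPP} (Lemma 2.3 and Theorems 3.1--3.3 there) makes three assertions under Assumptions \ref{A1}--\ref{A3} below.
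\begin{enumerate}
\item[(A)] The HJI equation has a positive eigenfunction whose eigenvalue is the value of the game, and its minimizing selectors are optimal for the minimizer.
\item[(B)] Every mini-max selector of this equation is a saddle-point equilibrium.
\item[(C)] Every stationary saddle-point equilibrium is a mini-max selector.
\end{enumerate}
The argument in \cite{GGPP}, the only one for this model that we know of, solves auxiliary exit-time games on finite sets and applies a nonlinear Krein-Rutman theorem. It uses recurrence and martingale convergence to control the limiting eigenvalue, and represents eigenfunctions through hitting times. It then solves a second sequence of eigenvalue problems with perturbed costs, and finally appeals to the one-player theory of \cite{BP}.

We need none of these steps. If $\phi$ is a positive supersolution and $V$ is the Lyapunov function, then $\phi+\varepsilon V$ is bounded away from zero, is a supersolution up to an error $O(\varepsilon)$, and is a strict supersolution outside a finite set. The first two properties give the upper bound on the value and the sign of the eigenvalue. The third gives uniqueness of the eigenfunction, and (C) follows from uniqueness. On finite sets Brouwer's theorem suffices.

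In this way we prove (A) and (C) under exactly the hypotheses of \cite{GGPP}. Assertion (B) cannot be proved under those hypotheses, because it is false: there may be no stationary saddle point at all. We show that a mini-max selector is a saddle point if and only if it satisfies the inequality \eqref{eq:D}. This inequality always holds in the bounded-cost case of \cite{GGPP}. In the unbounded case it holds under the growth condition imposed on diffusions in \cite{BS}, which covers the population model of \cite{GGPP}. We also show that the original hypotheses yield a saddle point in which the maximizer uses a Markov strategy.

Several ingredients are borrowed. Approximation by Dirichlet eigenfunctions comes from \cite{B}. The estimate at a reference state, the comparison of functions at a touching point, and the freezing of one player are used in \cite{BP} or \cite{GGPP}. Bounding the eigenfunction by a power of $V$ is taken from \cite{BS}. Obtaining a Perron eigenvector from Brouwer's theorem is classical \cite{DH}, and adding a small multiple of a barrier is the Phragm\'en-Lindel\"of device. Condition \eqref{eq:D} plays a role like that of the equalizing condition in gambling theory \cite{DS}.

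Section 2 sets up the game and solves the HJI equation. Section 3 treats the value and the optimal strategies. Section 4 contains the counterexample.

\section{The game model}

The state space is $S=\{0,1,2,\dots\}$. In state $i$, players 1 and 2 choose actions from nonempty compact metric spaces $A(i)$ and $B(i)$. The transition rates satisfy $q(j|i,a,b)\ge0$ for $j\neq i$,
\[
\sum_{j\in S}q(j|i,a,b)=0,\qquad q^*(i):=\sup_{a,b}|q(i|i,a,b)|<\infty .
\]
Player 2 pays player 1 at the rate $c(i,a,b)\ge0$, and we put $\bar c(i)=\sup_{a,b}c(i,a,b)$. Both $q$ and $c$ are extended by integration to mixed actions $\mu\in P(A(i))$ and $\nu\in P(B(i))$. These spaces of probability measures are compact under weak convergence.

Let $\xi_t$ be the canonical jump process. A strategy $\pi^1\in\Pi^1$ of player 1 is a process $\pi^1_t\in P(A(\xi_{t-}))$ that is predictable with respect to the history of $\xi$. It is \emph{Markov} if it depends only on $(t,\xi_{t-})$, and \emph{stationary} if it depends only on $\xi_{t-}$. The class $\Pi^2$ is defined likewise. An initial state $i$ and a pair of strategies determine a unique law under which $\xi$ jumps to $j\ne\xi_{t-}$ with intensity $q(j|\xi_{t-},\pi^1_t,\pi^2_t)$; see \cite[Section 2]{GS}. We write $E_i^{\pi^1,\pi^2}$, or just $E$, for its expectation. Put
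\[
Z_t=\exp\int_0^tc(\xi_s,\pi^1_s,\pi^2_s)\,ds,\qquad
J(i,\pi^1,\pi^2)=\limsup_{T\to\infty}\frac1T\ln E_i^{\pi^1,\pi^2}[Z_T].
\]
The process $Z$ is nondecreasing with $Z_0=1$, so $J\ge0$.

\begin{definition}
The game has the \emph{value} $J^*$ if, for all $i$,
\[
\sup_{\pi^1\in\Pi^1}\inf_{\pi^2\in\Pi^2}J(i,\pi^1,\pi^2)=\inf_{\pi^2\in\Pi^2}\sup_{\pi^1\in\Pi^1}J(i,\pi^1,\pi^2)=J^*(i).
\]
A strategy of player 1 (player 2) is then \emph{optimal} if it guarantees $J\ge J^*(i)$ (respectively $J\le J^*(i)$) for every $i$ and every strategy of the opponent. A \emph{saddle-point equilibrium} is a pair $(\pi^{*1},\pi^{*2})$ of optimal strategies. Equivalently, $J(i,\pi^1,\pi^{*2})\le J(i,\pi^{*1},\pi^{*2})\le J(i,\pi^{*1},\pi^2)$ for all $i,\pi^1,\pi^2$.
\end{definition}

The next three assumptions are those of \cite{GGPP}. A function on $S$ is \emph{norm-like} if it tends to $+\infty$.

\begin{assumption}\label{A1}
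For some $\tilde V:S\to[1,\infty)$ and constants $b_0,b_1,b_2$, we have $\sum_jq(j|i,a,b)\tilde V(j)\le b_0\tilde V(i)+b_1$ and $q^*(i)\le b_2\tilde V(i)$ for all $i,a,b$.
\end{assumption}

Under this assumption, for every pair of strategies, $\xi$ almost surely makes only finitely many jumps in bounded time \cite[Theorem 3.1(a)]{GS}. We use it for nothing else.

\begin{assumption}\label{A2}
The chain is irreducible under each pair of stationary strategies. There are $V:S\to[1,\infty)$, $\ell:S\to[0,\infty)$, a finite set $\cK$ and $C>0$ with
\[
\sum_jq(j|i,a,b)V(j)\le CI_{\cK}(i)-\ell(i)V(i)\quad\text{for all }i,a,b,
\]
and one of the following holds:
\begin{enumerate}
\item[(a)] $\ell$ is a constant $\gamma>\sup_i\bar c(i)$;
\item[(b)] $\ell$ and $\ell-\bar c$ are norm-like.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A3}
For all $i,j$, the functions $q(j|i,a,b)$, $c(i,a,b)$ and $\sum_kq(k|i,a,b)V(k)$ are continuous in $(a,b)$. There is a state $i_0$ with $q(j|i_0,a,b)>0$ for all $j\ne i_0$ and all $a,b$.
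\end{assumption}

Let $L_V^\infty=\{f:\sup_S|f|/V<\infty\}$. For $f\in L^\infty_V$, or for $f\ge0$ with the value $+\infty$ allowed, set
\[
\cL^{\mu,\nu}f(i)=\sum_jq(j|i,\mu,\nu)f(j)+c(i,\mu,\nu)f(i).
\]
A stationary strategy in a superscript is evaluated at $i$. After enlarging $\cK$ and $C$, we may assume that $\cK\neq\emptyset$ and that, for some $\delta>0$,
\begin{equation}\label{eq:V}
\cL^{\mu,\nu}V\le CI_{\cK}-\delta V\quad\text{for all }\mu,\nu .
\end{equation}
Indeed, in case (a) take $\delta=\gamma-\sup\bar c$. In case (b) take $\delta=1$ and add to $\cK$ the finitely many states where $\ell-\bar c<1$.

By Dini's theorem, $\sum_{j\ne i}q(j|i,a,b)V(j)$ converges uniformly in $(a,b)$. Hence $\cL^{a,b}f(i)$ is continuous in $(a,b)$ for $f\in L_V^\infty$. A game with continuous payoff on compact metric action spaces has a value and optimal mixed actions \cite{Fan}, so we may define
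\[
Hf(i)=\max_\mu\min_\nu\cL^{\mu,\nu}f(i)=\min_\nu\max_\mu\cL^{\mu,\nu}f(i),\qquad f\in L^\infty_V .
\]
The HJI equation is $H\psi=\rho\psi$. A stationary $\pi^1$ is a \emph{maximizing selector} for $f$ if $\cL^{\pi^1,\nu}f\ge Hf$ for all $\nu$. A stationary $\pi^2$ is a \emph{minimizing selector} for $f$ if $\cL^{\mu,\pi^2}f\le Hf$ for all $\mu$. Both exist, and such a pair is a \emph{mini-max selector}. We record three elementary facts.
\begin{enumerate}
\item[(F1)] If $f_n\to f$ pointwise and $|f_n|\le MV$ for a constant $M$, then $Hf_n\to Hf$ pointwise. This follows from the uniform convergence just noted.
\item[(F2)] $H$ is positively homogeneous, and $Hf\ge-q^*f$ for $f\ge0$. If $f\le g$ and $f(k)=g(k)$, then $Hf(k)\le Hg(k)$. Indeed, each $\cL^{\mu,\nu}$ has these properties.
\item[(F3)] If $f\ge0$ and $\cL^{\pi^1,\pi^2}f\le\lambda f$ for a stationary pair, then $f>0$ or $f\equiv0$. Indeed, $f(i)=0$ forces $f(j)=0$ whenever the rate from $i$ to $j$ is positive, and the chain is irreducible.
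\end{enumerate}

Let $D_n=\{0,\dots,n\}$ and $\tau_n=\inf\{t\ge0:\xi_t\notin D_n\}$. Since there is no explosion, almost surely $T\wedge\tau_n=T$ for large $n$. For $f\ge0$ and $\lambda\in\mathbb R$, Dynkin's formula reads
\begin{equation}\label{eq:Dyn}
\begin{split}
E\big[e^{-\lambda(T\wedge\tau_n)}&Z_{T\wedge\tau_n}f(\xi_{T\wedge\tau_n})\big]\\
&=f(i)+E\int_0^{T\wedge\tau_n}e^{-\lambda t}Z_t\,(\cL^{\pi^1_t,\pi^2_t}f-\lambda f)(\xi_t)\,dt .
\end{split}
\end{equation}
For bounded $f$ this follows from the jump intensities and the product rule, because $q^*$ and $\bar c$ are bounded on $D_n$. For general $f\ge0$, apply it to $f\wedge m$ with $m\ge\max_{D_n}f$ and use monotone convergence.

The second part of the following lemma is the main simplification. It does not require $\phi$ to be bounded away from zero.

\begin{lemma}\label{L1}
Let Assumptions \ref{A1}--\ref{A3} hold.
\begin{enumerate}
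\item[(i)] For every initial state $i$, all strategies and all $T$,
\[
E[Z_TV(\xi_T)]\le(V(i)+CT)\,E[Z_T]<\infty .
\]
\item[(ii)] Suppose that $\phi:S\to(0,\infty)$ and a stationary $\pi^2$ satisfy $\cL^{\mu,\pi^2}\phi\le\lambda\phi$ for all $\mu$. Then $\lambda\ge0$, and $J(i,\pi^1,\pi^2)\le\lambda$ for all $i$ and all $\pi^1\in\Pi^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whenever the integrand in \eqref{eq:Dyn} is nonpositive, Fatou's lemma gives
\begin{equation}\label{eq:super}
(\inf f)\,E[Z_T]\le E[Z_Tf(\xi_T)]\le e^{\lambda T}f(i).
\end{equation}

(i) Taking $f=V$ and $\lambda=C$ shows that $E[Z_T]<\infty$. For the other inequality, use \eqref{eq:Dyn} with $f=V$ and $\lambda=0$, the bounds $\cL^{\mu,\nu}V\le C$ and $1\le Z_t\le Z_T$, and Fatou's lemma.

(ii) Put $\lambda'=\max\{\lambda,-\delta\}$ and $W=\phi+\varepsilon V$, where $\varepsilon>0$. By \eqref{eq:V},
\[
\cL^{\mu,\pi^2}W\le\lambda'W+\varepsilon CI_{\cK}\le\Big(\lambda'+\frac{\varepsilon C}{\min_{\cK}\phi}\Big)W .
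\]
Since $W\ge\varepsilon$, \eqref{eq:super} yields $J(i,\pi^1,\pi^2)\le\lambda'+\varepsilon C/\min_{\cK}\phi$. Letting $\varepsilon\downarrow0$, we get $0\le J(i,\pi^1,\pi^2)\le\lambda'$. In particular $\lambda'\ne-\delta$, so $\lambda'=\lambda$.
\end{proof}

Next we solve the equation on finite sets.

\begin{lemma}\label{L2}
Let Assumptions \ref{A1}--\ref{A3} hold. For each $n\ge i_0$ there are $\rho_n\in\mathbb R$ and $\psi_n\ge0$ with
\[
H\psi_n=\rho_n\psi_n\ \text{ on }D_n,\qquad\psi_n=0\ \text{ off }D_n,\qquad\psi_n(i_0)=1 .
\]
The sequence $(\rho_n)$ is bounded, and so is $(\psi_n(j))$ for each $j$. If player 1 follows a maximizing selector $\sigma_n$ for $\psi_n$ during the time interval $(s,t]$, then, whatever player 2 does,
\begin{equation}\label{eq:sub}
E[Z_t\psi_n(\xi_t)]\ge e^{\rho_n(t-s)}E[Z_s\psi_n(\xi_s)] .
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa=1+\max_{D_n}q^*$. On the simplex of probability vectors $u$ supported in $D_n$, the map $Gu=I_{D_n}(Hu+\kappa u)$ is continuous by (F1), and $Gu\ge u$ by (F2). By Brouwer's theorem, $u\mapsto Gu/\sum_jGu(j)$ has a fixed point $\psi_n$. Thus $H\psi_n=\rho_n\psi_n$ on $D_n$ for some $\rho_n$.

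For $j\ne i_0$ let $m_j=\min_{a,b}q(j|i_0,a,b)>0$. The equation at $i_0$ gives
\begin{equation}\label{eq:H}
m_j\psi_n(j)\le(\rho_n+q^*(i_0))\,\psi_n(i_0).
\end{equation}
As $\psi_n\not\equiv0$, it follows that $\psi_n(i_0)>0$ and $\rho_n\ge-q^*(i_0)$. Rescale so that $\psi_n(i_0)=1$.

Let $W\in L^\infty_V$ be positive. The ratio $\psi_n/W$ attains its maximum $\theta>0$, and does so only in $D_n$. Applying (F2) to $\psi_n\le\theta W$, we obtain
\begin{equation}\label{eq:touch}
\rho_nW(k)\le HW(k)\quad\text{at every maximum point $k$ of }\psi_n/W .
\end{equation}
The choice $W=V$ gives $\rho_n\le C$, and then \eqref{eq:H} bounds $\psi_n(j)$.

Finally, $H\psi_n\ge0$ off $D_n$ by (F2), so $\cL^{\sigma_n,\nu}\psi_n\ge\rho_n\psi_n$ on all of $S$. Write \eqref{eq:Dyn} with $f=\psi_n$, $\lambda=\rho_n$ and exit time $\tau_m$ at the times $t$ and $s$, and subtract. Letting $m\to\infty$ gives \eqref{eq:sub} by dominated convergence, since $\psi_n$ is bounded and $E[Z_t]<\infty$.
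\end{proof}

By a diagonal argument, fix a subsequence along which $\rho_n\to\rho$ and $\psi_n\to\psi^*$ pointwise. From now on $(\rho_n,\psi_n)$ runs through this subsequence.

\begin{lemma}\label{L3}
Let Assumptions \ref{A1}--\ref{A3} hold.
\begin{enumerate}
\item[(i)] If $W\in L_V^\infty$ is positive and $HW\le\lambda W$ outside a nonempty finite set $F$ for some $\lambda<\rho$, then $\psi^*\le(\max_F\psi^*/W)\,W$.
\item[(ii)] We have $\rho\ge0$, $\psi^*>0$, and $\psi_n\le MV$ for a constant $M$. Moreover, $\psi^*\le MV$ and $H\psi^*=\rho\psi^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Once $\rho_n>\lambda$, \eqref{eq:touch} places the maximum of $\psi_n/W$ in $F$, that is,
\begin{equation}\label{eq:comp}
\psi_n\le\big(\max_F\psi_n/W\big)\,W .
\end{equation}
Now let $n\to\infty$.

(ii) Choose minimizing selectors for the $\psi_n$. Along a further subsequence they converge weakly, at every state, to a stationary strategy $\pi^2$. Fatou's lemma, applied to the sum over $j\ne i$, gives $\cL^{\mu,\pi^2}\psi^*(i)\le\rho\psi^*(i)$ for all $i$ and $\mu$. Since $\psi^*(i_0)=1$, (F3) gives $\psi^*>0$, and Lemma \ref{L1}(ii) gives $\rho\ge0$. Therefore \eqref{eq:comp} applies with $W=V$, $F=\cK$ and $\lambda=-\delta$, and yields $\psi_n\le MV$. By (F1), $H\psi^*=\rho\psi^*$.
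\end{proof}

The function $\phi+\varepsilon V$ also gives uniqueness.

\begin{lemma}\label{L4}
Let Assumptions \ref{A1}--\ref{A3} hold. Every positive $\phi\in L^\infty_V$ with $H\phi\le\rho\phi$ is a constant multiple of $\psi^*$.
\end{lemma}

\begin{proof}
Let $\pi^2$ be a minimizing selector for $\phi$, and put $\theta=\max_{\cK}\psi^*/\phi$. For $\varepsilon>0$, the function $W=\phi+\varepsilon V$ is at most $NV$ for some constant $N$. Since $\rho\ge0$, outside $\cK$ we have
\[
HW\le\max_\mu\cL^{\mu,\pi^2}W\le\rho\phi-\varepsilon\delta V\le(\rho-\varepsilon\delta/N)\,W .
\]
Lemma \ref{L3}(i) gives $\psi^*\le\theta(\phi+\varepsilon V)$. Letting $\varepsilon\downarrow0$, we see that $f=\theta\phi-\psi^*$ is nonnegative, and it vanishes at a point of $\cK$. If $\pi^1$ is a maximizing selector for $\psi^*$, then $\cL^{\pi^1,\pi^2}f\le\rho f$. By (F3), $f\equiv0$.
\end{proof}

\section{Existence of the value and of optimal strategies}

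In this section, a selector is a selector for $\psi^*$ unless we say otherwise. We begin with assertion (A).

\begin{thm}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold. The game has the value $\rho$ at every initial state, and every minimizing selector $\pi^{*2}$ is optimal for player 2.
\end{thm}

\begin{proof}
Fix $i$, and take $n$ so large that $\psi_n(i)>0$. If player 1 uses $\sigma_n$, then \eqref{eq:sub} gives $(\max\psi_n)E[Z_T]\ge e^{\rho_nT}\psi_n(i)$. Hence $J(i,\sigma_n,\pi^2)\ge\rho_n$ for all $\pi^2\in\Pi^2$. Together with Lemma \ref{L1}(ii) for $\phi=\psi^*$, this yields
\[
\rho_n\le\sup_{\pi^1}\inf_{\pi^2}J(i,\pi^1,\pi^2)\le\inf_{\pi^2}\sup_{\pi^1}J(i,\pi^1,\pi^2)\le\sup_{\pi^1}J(i,\pi^1,\pi^{*2})\le\rho .
\]
Let $n\to\infty$.
\end{proof}

By Lemma \ref{L4}, $(\rho,\psi^*)$ is, up to scaling, the only eigenpair with a positive eigenfunction in $L_V^\infty$ and an eigenvalue not exceeding the value. It is therefore the principal eigenpair of \cite[Lemma 2.3]{GGPP}.

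We turn to assertion (B). The following condition, which is not assumed in \cite{GGPP}, is used only in Theorem \ref{T2}(ii).

\begin{assumption}\label{A4}
Either case (a) of Assumption \ref{A2} holds, or case (b) holds with $\limsup_{i\to\infty}\bar c(i)/\ell(i)<1$.
\end{assumption}

The birth-death model of \cite[Section 4]{GGPP} satisfies it. There $\ell(i)=i+3$, and $\bar c(i)\le\hat p\,i$ for large $i$, with $\hat p<1$.

\begin{thm}\label{T2}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $(\pi^{*1},\pi^{*2})$ be a mini-max selector.
\begin{enumerate}
\item[(i)] The pair is a saddle-point equilibrium provided that
\begin{equation}\label{eq:D}
E_i^{\pi^{*1},\pi^2}[Z_T\psi^*(\xi_T)]\ge e^{\rho T}\psi^*(i)\quad\text{for all }i\in S,\ T>0,\ \pi^2\in\Pi^2 .
\end{equation}
\item[(ii)] If Assumption \ref{A4} also holds, then \eqref{eq:D} is satisfied. In that case every mini-max selector is a saddle-point equilibrium.
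\end{enumerate}
\end{thm}

\begin{proof}
(i) By \eqref{eq:D}, the bound $\psi^*\le MV$ and Lemma \ref{L1}(i),
\[
e^{\rho T}\psi^*(i)\le M\,(V(i)+CT)\,E_i^{\pi^{*1},\pi^2}[Z_T].
\]
Thus $J(i,\pi^{*1},\pi^2)\ge\rho$, and Theorem \ref{T1} shows that both strategies are optimal.

(ii) Choose $p>1$ so close to $1$ that Assumption \ref{A2} holds for the cost $pc$. As in \eqref{eq:V}, there are $C',\delta'>0$ and a nonempty finite set $\cK'$ with
\begin{equation}\label{eq:p}
\sum_jq(j|i,\mu,\nu)V(j)+pc(i,\mu,\nu)V(i)\le C'I_{\cK'}(i)-\delta'V(i).
\end{equation}
Let $W=V^{1/p}$. By concavity, $W(j)-W(i)\le\frac{W(i)}{pV(i)}(V(j)-V(i))$. Hence \eqref{eq:p} gives $HW\le-(\delta'/p)W$ outside $\cK'$. By Lemma \ref{L3}(i), $(\psi^*)^p\le M'V$ for a constant $M'$.

Under $(\pi^{*1},\pi^2)$, consider
\[
Y_n=e^{-\rho(T\wedge\tau_n)}Z_{T\wedge\tau_n}\psi^*(\xi_{T\wedge\tau_n}).
\]
Since $\pi^{*1}$ is a maximizing selector, \eqref{eq:Dyn} gives $E[Y_n]\ge\psi^*(i)$. The same formula for the cost $pc$, with $f=V$ and $\lambda=C'$, gives
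\[
E[Y_n^p]\le M'E\big[Z^p_{T\wedge\tau_n}V(\xi_{T\wedge\tau_n})\big]\le M'e^{C'T}V(i).
\]
So $(Y_n)$ is uniformly integrable, and letting $n\to\infty$ proves \eqref{eq:D}.
\end{proof}

The next theorem contains assertion (C) and shows that \eqref{eq:D} is necessary.

\begin{thm}\label{T3}
Let Assumptions \ref{A1}--\ref{A3} hold. An optimal stationary strategy of player 2 is a minimizing selector. An optimal stationary strategy of player 1 is a maximizing selector and satisfies \eqref{eq:D}. Consequently, a stationary pair is a saddle-point equilibrium if and only if it is a mini-max selector satisfying \eqref{eq:D}.
\end{thm}

\begin{proof}
Freeze the given optimal strategy by integrating $q$ and $c$ against it. This produces a game in which its owner has a single action. The frozen game satisfies Assumptions \ref{A1}--\ref{A3} with the same $V$ and $i_0$, and by optimality its value is $\rho$. Let $\hat H$ be its operator. Lemma \ref{L3} and Theorem \ref{T1} provide a positive $\hat\psi\in L_V^\infty$ with $\hat H\hat\psi=\rho\hat\psi$ and $\hat\psi(i_0)=1$.

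If player 2 is frozen, then $H\hat\psi\le\hat H\hat\psi=\rho\hat\psi$, and we apply Lemma \ref{L4} in the original game. If player 1 is frozen, then $\hat H\psi^*\le H\psi^*=\rho\psi^*$, and we apply it in the frozen game. In both cases $\hat\psi=\psi^*$. Therefore $\hat H\psi^*=H\psi^*$, which says that the frozen strategy is a selector.

When player 1 is frozen, \eqref{eq:sub} for the frozen game reads $E[Z_T\hat\psi_n(\xi_T)]\ge e^{\hat\rho_nT}\hat\psi_n(i)$. Here $\hat\rho_n\to\rho$, $\hat\psi_n\to\psi^*$ and $\hat\psi_n\le\hat MV$. Lemma \ref{L1}(i) and dominated convergence give \eqref{eq:D}. The last statement now follows from Theorem \ref{T2}(i).
\end{proof}

This completes the proof of (A), (C) and the corrected form of (B). As a supplement, we recover the existence of a saddle point under the original hypotheses. We use the familiar device of playing better and better strategies over successive long periods.

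\begin{thm}\label{T4}
Let Assumptions \ref{A1}--\ref{A3} hold. Player 1 has an optimal Markov strategy, which forms a saddle-point equilibrium with any minimizing selector.
\end{thm}

\begin{proof}
Each $\psi_n$ has finite support and $\psi_n\to\psi^*>0$. After thinning the sequence and relabelling it by $n=1,2,\dots$, we can therefore choose positive multiples $u_n$ of $\psi_n$ with $u_1\le u_2\le\cdots$. Choose $0=t_1<t_2<\cdots$ with $t_n\to\infty$ and $\ln(\max u_n)=o(t_n)$. On $(t_n,t_{n+1}]$, let $\pi^1$ follow $\sigma_n$, and put $r(t)=\rho_n$.

Fix $i$ and $\pi^2$, and take $k$ with $u_k(i)>0$. The chain stays at $i$ up to time $t_k$ with probability at least $e^{-q^*(i)t_k}$, so $\beta=E[Z_{t_k}u_k(\xi_{t_k})]>0$. For $n\ge k$ and $T\in(t_n,t_{n+1}]$, repeated use of \eqref{eq:sub} and of $u_m\le u_{m+1}$ gives
\[
(\max u_n)\,E[Z_T]\ge E[Z_Tu_n(\xi_T)]\ge\beta\exp\int_{t_k}^Tr(t)\,dt .
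\]
Since $r(t)\to\rho$, we conclude that $J(i,\pi^1,\pi^2)\ge\rho$. Theorem \ref{T1} finishes the proof.
\end{proof}

\section{Example}

We now show that Assumptions \ref{A1}--\ref{A3} alone do not imply (B).

\begin{example}\label{Ex}
A population is subject to catastrophes, and immigrants arrive whenever it is extinct. Player 2 has a single action, which we omit from the notation. Player 1 decides whether to allow births: $A(i)=\{0,1\}$ for $i\ge1$, and $A(0)=\{1\}$. At the origin,
\[
q(j|0,1)=\tfrac16\big(\tfrac23\big)^j\quad(j\ge1),\qquad c(0,1)=0 .
\]
For $i\ge1$,
\[
q(i+1|i,a)=a\,i^2(i+1),\qquad q(0|i,a)=(2+a)\,i(i+1),\qquad c(i,a)=2i^2+a .
\]
All other off-diagonal rates are zero.
\end{example}

\begin{proposition}\label{P1}
Example \ref{Ex} satisfies Assumptions \ref{A1}, \ref{A2}(b) and \ref{A3}. Its value is $\rho=1$, and $\psi^*(i)=i+1$. The only maximizing selector is $a\equiv1$, and it earns at most $2/3$. In particular, there is no stationary saddle-point equilibrium.
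\end{proposition}

\begin{proof}
Write $Q^af(i)=\sum_jq(j|i,a)f(j)$. We have $\sum_{j\ge1}q(j|0,1)=\frac13$ and $\sum_{j\ge1}j\,q(j|0,1)=1$. For $i\ge1$,
\[
Q^af(i)=i(i+1)\big[a\,i\,(f(i+1)-f(i))-(2+a)(f(i)-f(0))\big].
\]
For $\psi(i)=i+1$, this gives $Q^1\psi(0)=1$ and $Q^a\psi(i)=-2i^2\psi(i)$ when $i\ge1$. Hence
\begin{equation}\label{eq:ex}
\cL^a\psi(i)=a\,\psi(i)\quad\text{for all }i\in S,\ a\in A(i).
\end{equation}

\emph{The assumptions.} Irreducibility and Assumption \ref{A3}, with $i_0=0$, are clear. Let $\tilde V(i)=1+i(i+1)(i+2)$. Then $Q^1\tilde V(0)<\infty$ and $q^*(0)=\frac13$, and for $i\ge1$,
\[
Q^a\tilde V(i)=2(a-1)\,i^2(i+1)^2(i+2)\le0,\qquad q^*(i)=i(i+1)(i+3)\le2\tilde V(i).
\]
So Assumption \ref{A1} holds. For $V(i)=2i+1$ we have
\[
Q^aV=2I_{\{0\}}-\ell V,\qquad\text{where }\ \ell(i)=2i^2+\frac{2i^2}{2i+1}.
\]
Since $\bar c(i)=2i^2+1$ for $i\ge1$, both $\ell$ and $\ell-\bar c$ are norm-like. So Assumption \ref{A2}(b) holds.

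\emph{The value.} Fix $\varepsilon\in(0,1)$ and put $u=(\psi+\varepsilon)I_{D_n}$. Let $\sigma$ choose $a=1$ in the states $i<n$ and $a=0$ elsewhere. By \eqref{eq:ex}:
\begin{itemize}
\item for $1\le i<n$, $\cL^\sigma u(i)=\psi(i)+\varepsilon c(i,1)\ge u(i)$;
\item $\cL^\sigma u(n)=2\varepsilon n^2\ge u(n)$ when $n$ is large;
\item for $i>n$, $\cL^\sigma u(i)\ge0=u(i)$;
\item $\cL^\sigma u(0)\to1$ as $n\to\infty$, while $(1-\varepsilon)u(0)=1-\varepsilon^2$.
\end{itemize}
Thus $\cL^\sigma u\ge(1-\varepsilon)u$ on $S$ for large $n$. As $u$ is bounded, the proof of \eqref{eq:sub} gives $J(0,\sigma)\ge1-\varepsilon$. Hence $\rho\ge1$. By \eqref{eq:ex}, $H\psi=\psi\le\rho\psi$, so Lemma \ref{L4} gives $\psi^*=\psi$ and $\rho=1$. Again by \eqref{eq:ex}, the only maximizing selector is $a\equiv1$.

\emph{The payoff of the selector.} Let $\phi(0)=1$ and $\phi(i)=3$ for $i\ge1$. Then
\[
\cL^1\phi(0)=\tfrac23,\qquad\cL^1\phi(i)=-6i(i+1)+3(2i^2+1)=3-6i<0\quad(i\ge1).
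\]
So $\cL^1\phi\le\frac23\phi$, and \eqref{eq:super} gives $E[Z_T]\le3e^{2T/3}$ under $a\equiv1$. This selector therefore earns at most $2/3$. By Theorem \ref{T3}, no stationary strategy of player 1 is optimal.
\end{proof}

Proposition \ref{P1} contradicts \cite[Theorem 3.2]{GGPP}, and it also locates the gap. The proof of \cite[Lemma 2.3(ii)]{GGPP} applies Dynkin's formula to $\psi^*$ without localization, and the bound $\psi^*\le V$ does not supply the uniform integrability that this requires. In Example \ref{Ex}, that lemma would give $\psi^*(i)=E_i[e^{-\tau}Z_\tau\psi^*(\xi_\tau)]$ under $a\equiv1$ for all $i$ outside some finite set $F$, where $\tau$ is the hitting time of $F$. Since $\cL^1\phi\le\phi$, the process $e^{-t}Z_t\phi(\xi_t)$ is a nonnegative supermartingale. The right-hand side is therefore at most $3\max_F\psi^*$, whereas $\psi^*(i)=i+1$ is unbounded.

\begin{thebibliography}{99}

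\bibitem{BG} A. Basu and M. K. Ghosh, \emph{Zero-sum risk-sensitive stochastic games on a countable state space}, Stochastic Process. Appl. 124 (2014), 961--983.

\bibitem{BR} N. B\"auerle and U. Rieder, \emph{Zero-sum risk-sensitive stochastic games}, Stochastic Process. Appl. 127 (2017), 622--642.

\bibitem{B} A. Biswas, \emph{An eigenvalue approach to the risk sensitive control problem in near monotone case}, Systems Control Lett. 60 (2011), 181--184.

\bibitem{BP} A. Biswas and S. Pradhan, \emph{Ergodic risk-sensitive control of Markov processes on countable state space revisited}, arXiv:2104.04825.

\bibitem{BS} A. Biswas and S. Saha, \emph{Zero-sum stochastic differential game with risk-sensitive cost}, arXiv:1704.02689.

\bibitem{DH} G. Debreu and I. N. Herstein, \emph{Nonnegative square matrices}, Econometrica 21 (1953), 597--607.

\bibitem{DS} L. E. Dubins and L. J. Savage, \emph{How to Gamble If You Must}, McGraw-Hill, New York, 1965.

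\bibitem{Fan} K. Fan, \emph{Fixed-point and minimax theorems in locally convex topological linear spaces}, Proc. Nat. Acad. Sci. U.S.A. 38 (1952), 121--126.

\bibitem{GGPP} M. K. Ghosh, S. Golui, C. Pal and S. Pradhan, \emph{Zero-sum games for continuous-time Markov decision processes with risk-sensitive average cost criterion}, arXiv:2109.08837.

\bibitem{GGPP2} M. K. Ghosh, S. Golui, C. Pal and S. Pradhan, \emph{Discrete-time zero-sum games for Markov chains with risk-sensitive average cost criterion}, arXiv:2201.03790.

\bibitem{GKP} M. K. Ghosh, K. Suresh Kumar and C. Pal, \emph{Zero-sum risk-sensitive stochastic games for continuous time Markov chains}, arXiv:1603.02400.

\bibitem{GS} X. Guo and X. Song, \emph{Discounted continuous-time constrained Markov decision processes in Polish spaces}, Ann. Appl. Probab. 21 (2011), 2016--2049.

\bibitem{HM} R. A. Howard and J. E. Matheson, \emph{Risk-sensitive Markov decision processes}, Management Sci. 18 (1972), 356--369.

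\bibitem{Sh} L. S. Shapley, \emph{Stochastic games}, Proc. Nat. Acad. Sci. U.S.A. 39 (1953), 1095--1100.

\end{thebibliography}

\end{document}
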